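# Nearly Tight Generalization Bounds for Federated Adversarial Learning: Perspective of Input Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability bounds for Federated Adversarial Learning (FAL) contain a term that is proportional to the attack radius $\delta$ and does not decrease with more data. For Lipschitz, $L_w$-smooth, non-convex losses with gradients Lipschitz in the input, and step sizes $\eta_1/t\le 1/(2L_wt)$, Yang et al. (2026) bound the generalization gap of SGD-based FAL by $O((1/m+\delta)\sqrt T\log T)$. Here $m$ is the total sample size and $T$ is the number of rounds. We determine how far the coefficient of $\sqrt T$ can be lowered under the same assumptions. The answer depends on two quantities absent from their bound: the input dimension $q$ and the number $B$ of examples processed per round. For exact attacks of normalized radius $\rho$, the gap is $\widetilde O((1+\Psi)\sqrt T/m)$ in every model dimension, where

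$$\Psi=\min\Big\{\rho B,\ \max\big\{\rho\sqrt{qB},\ q^{1/4}\sqrt{\rho B}\big\}\Big\}.$$

For $\rho\le1$ and $q\gtrsim\log m$, we construct high-dimensional losses showing that the coefficient $1+\Psi$ is optimal up to logarithmic factors. Thus, for fixed $q$ and $T$, there is no error floor even under full participation, and small attacks can cost the square root of their radius.

## 1. Introduction

In FAL, clients train a shared model on adversarially perturbed versions of their own data. The inner maximization makes the loss non-smooth, so replacing one example can move the model by an amount proportional to the attack radius. Stability analyses therefore produce a term that survives as the sample size grows (Xiao et al., 2022; Ding et al., 2025; Yang et al., 2026). Yang et al. interpret this term as an error floor and introduce Moreau-envelope smoothing to remove it.

Their analysis does not decide whether the floor belongs to the algorithm or to the proof. If $B$ and $T$ are fixed, most examples are never read and the gap vanishes for that simple reason. The federated case is different. When a fixed fraction of the clients participates, $B$ grows with the number of clients, and an example has a constant chance of being read early.

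Our starting point is that a perturbation has only $q$ coordinates. An attack can send the model far in an unpredictable direction, but it has a limited supply of directions. Our contributions are as follows.

- **An upper bound without a floor.** We replace the distance between two trajectories by the Gaussian width of the set of reachable models. The resulting bound is independent of the model dimension. It also covers inexact attacks such as PGD (Theorem 4.1).
- **A matching lower bound.** For $\rho\le1$, $q\gtrsim\log m$ and $T\gtrsim\rho^{-2}$, we construct a loss on which the gap itself is $\Omega(\min\{1,\rho\sqrt{TB\min\{q,B\}}/m\})$. The clients are identical and the attack is exact (Theorem 4.3).
- **A square-root law for small attacks.** When $\rho\sqrt q\le1$ and $q\gtrsim\log m$, the attack can supply the check bits that make an ordinary gradient step decodable. This attains the upper bound, up to logarithms, at a specified horizon (Theorem 4.5).

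*Table 1. Bounds on the expected gap for non-convex losses, with $L$ and $L_w$ fixed. The lower bounds assume $\rho\le1$ and $q\gtrsim\log m$.*

| Result | Analysis tool | Bound |
|---|---|---|
| Xiao et al. (2022), centralized | Uniform stability | $O((1/m+\rho)T)$ |
| Ding et al. (2025), surrogate loss | On-average stability | $O(\rho T\log T)$ plus terms vanishing in $m$ |
| Yang et al. (2026), Theorem 4.3 | Uniform stability | $O((1/m+\rho)\sqrt T\log T)$ |
| Theorem 4.1, exact attack | Gaussian width | $\widetilde O((1+\Psi)\sqrt T/m)$ |
| Theorem 4.3, $\rho\sqrt q\ge1$, $T\gtrsim\rho^{-2}$ | Construction | $\Omega(\min\{1,\Psi\sqrt T/m\})$ |
| Theorem 4.5, $\rho\sqrt q\le1$, one horizon | Construction | $\widetilde\Omega(\Psi\sqrt T/m)$ |

## 2. Related Work

**Stability of adversarial training.** Hardt et al. (2016) analyzed SGD on smooth losses, and Bassily et al. (2020) treated non-smooth convex losses. Xing et al. (2021) and Xiao et al. (2022) carried these methods to adversarial training. Their stability lower bounds concern the distance between trajectories, which does not bound the gap from below. Ding et al. (2025) studied the federated case, and avoided the non-vanishing radius term by randomized smoothing or by restricting to wide shallow networks. The closest work is Yang et al. (2026), whose algorithm and assumptions we keep. The branch $\rho B$ of our upper bound is a routine adaptation of Hardt et al. and Bassily et al. The new parts are the two branches involving $q$ and the constructions.

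**Input dimension and algorithm-dependent complexity.** Input dimension appears in robust sample complexity for particular distributions and hypothesis classes (Schmidt et al., 2018; Yin et al., 2019; Mustafa et al., 2022). We assume no such structure. Bounding the gap by the complexity of the outputs obtainable from a double sample is due to Foster et al. (2019) and Sachs et al. (2023). Resampling only a subset of the examples appears in Harutyunyan et al. (2021). Our width recursion is related to the chain rule of Maurer (2016), but it needs a leading constant close to one because it is applied in every round.

**Lower bounds for gradient methods.** Amir et al. (2021), Schliserman et al. (2024) and Livni (2024) showed that gradient descent overfits non-smooth convex losses. From this line we take the idea of storing the sample in tiny coordinates and letting a maximum act on what is stored. In our setting the maximum must come from a $q$-dimensional attack on a smooth loss. The coloring argument behind Theorem 4.5 is the classical one for coding with side information (Witsenhausen, 1976).

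## 3. Problem Setting

There are $N$ clients. Client $i$ has a loss $g_i:\mathbb R^d\times\mathbb R^q\to\mathbb R$ and $n$ examples $z_{i,j}\sim\mathcal D_i$. All $m=nN$ examples are independent. The adversarial loss and the risks are

$$f_i(w;z)=\max_{\|a\|_\infty\le\delta}g_i(w;z+a),\qquad F_i(w)=\mathbb E_{z\sim\mathcal D_i}f_i(w;z),$$

$$F=\frac1N\sum_iF_i,\qquad F_S=\frac1m\sum_{i,j}f_i(\cdot\,;z_{i,j}).$$

We assume that the risks are finite. For an index $v=(i,j)$, we write $g_v,f_v,F_v$ for $g_i,f_i,F_i$.

**Assumption 3.1.** Each $g_i$ is continuous and is differentiable in $w$. Its gradient in $w$ satisfies

$$\|\nabla g_i(w;z)\|\le L,\qquad \|\nabla g_i(w;z)-\nabla g_i(w';z')\|\le L_w\|w-w'\|+L_z\|z-z'\|_\infty .$$

This is Assumption 3.1 of Yang et al., with inputs measured in the norm of the attack.

**Algorithm.** In round $t$, the server selects $M\le N$ clients uniformly at random. Each selected client draws $b\le n$ local indices uniformly with replacement. This gives a list $I_t$ of $B=Mb$ indices, independently across rounds. From a fixed $w^1$, FAL performs

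$$w^{t+1}=w^t-\frac{\eta_t}{B}\sum_{v\in I_t}\nabla g_v(w^t;z_v+a_{t,v}),\qquad \eta_t=\frac{\eta_1}{t},\quad \eta_1\le\frac1{2L_w}.\tag{1}$$

An *attack* chooses perturbations with $\|a_{t,v}\|_\infty\le\delta$. It may use the lists, the examples drawn up to round $t$, and independent randomness. It is *exact* if every perturbation attains the maximum defining $f_v(w^t;z_v)$.

**Generalization.** The expected gap after $T$ rounds is $\mathcal E_{gen}=\mathbb E[F(w^{T+1})-F_S(w^{T+1})]$. For $\delta>0$ we write

$$\rho=\frac{L_z\delta}{L},\qquad \nu=\rho\sqrt q,\qquad \Psi=\min\big\{\rho B,\ \sqrt B\max\{\nu,\sqrt\nu\}\big\},\qquad \Lambda=\log\big(2\min\{T,m/B\}\big).$$

The symbols $c,C$ denote positive absolute constants that may change between lines. The symbol $C_0$ denotes one fixed, sufficiently large absolute constant.

## 4. Generalization Analysis

All proofs are in Appendix C.

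### 4.1. Upper Bound via Gaussian Width

**Theorem 4.1.** *Under Assumption 3.1, in every model dimension, algorithm (1) satisfies the following.*

*(a) For every attack,*

$$|\mathcal E_{gen}|\le C\,\frac{L^2}{L_w}\,\frac{\sqrt T}{m}\Big(1+\Lambda\sqrt B\max\{\nu,\sqrt\nu\}\Big).$$

*(b) For every exact attack,*

$$|\mathcal E_{gen}|\le C\,\frac{L^2}{L_w}\,\frac{\sqrt T}{m}\,(1+\Lambda\Psi).$$

*Remark 4.2.* In this notation, the last factor in the bound of Yang et al. is $(1+\rho m)\log T$. When $\nu\ge1$, part (a) replaces their term $L_z\delta$ by

$$L_z\delta\cdot\frac{\sqrt{qMb}}{nN}.$$

Since $Mb\le nN$, the gap tends to zero with the sample size for fixed $q$ and $T$, however the participation and the model dimension grow. Part (a) also holds when clients take $H$ local steps of size $\eta_t/H$ before averaging, with $B=MbH\le m$.

### 4.2. Matching Lower Bound

By an *instance* we mean a model dimension $d$, one loss satisfying Assumption 3.1, and one finitely supported distribution on $\mathbb R^q$. The loss and the distribution are shared by all clients. In the next two theorems FAL is run with $w^1=0$ and $\eta_1=1/(2L_w)$. The values of $n,N,M\le N$ and $b\le n$ are arbitrary.

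**Theorem 4.3.** *Let $\rho\le1$, $q\ge C_0\log(2m)$ and $T\ge C_0\rho^{-2}$. There is an instance on which every exact attack gives*

$$\mathcal E_{gen}\ge c\,\frac{L^2}{L_w}\min\Big\{1,\ \frac{\rho\sqrt{TB\min\{q,B\}}}{m}\Big\}.$$

*Remark 4.4.* Suppose in addition that $\nu\ge1$ and $\rho B\ge1$. Then $\Psi=\rho\sqrt{B\min\{q,B\}}\ge1$, and Theorems 4.1 and 4.3 agree up to the factor $\Lambda$ at every horizon $C_0\rho^{-2}\le T\le(m/\Psi)^2$. If also $B=m\ge q$, they agree up to constants, and the worst-case gap in this range is

$$\Theta\Big(\frac{LL_z\delta}{L_w}\sqrt{\frac{qT}{nN}}\Big).$$

The rate is linear in $Mb$ until $Mb$ reaches the input dimension, and grows as $\sqrt{Mb}$ afterwards. Yang et al. observe experimentally that higher participation narrows the gap. The worst case moves in the opposite direction.

### 4.3. Small Attack Radii

For $q/B\le\nu\le1$, we have $\Psi=q^{1/4}\sqrt{\rho B}$. The next theorem shows that this square root is necessary.

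**Theorem 4.5.** *Let $\nu\le1$, $q\ge C_0\log(2m)$ and $T=\lceil C_0(B/\Psi)^2\log(2m)\rceil$. There is an instance on which every exact attack gives*

$$\mathcal E_{gen}\ge c\,\frac{L^2}{L_w}\,\frac{\Psi\sqrt T}{m\sqrt{\log(2m)}}.$$

*Remark 4.6.* One might expect the attack simply to add $\rho\sqrt{qB}$ to the coefficient of standard training. This is false. At $\nu=B^{-1/2}$ and $q\le\sqrt B$, that guess gives a constant coefficient, whereas $\Psi=B^{1/4}$. In the construction, an ordinary gradient step records the first minibatch, but nearby minibatches have nearly identical records. The attack writes a short code that separates them.

To combine the results, fix $L,L_w,L_z,\delta,q,n,N,M,b$. Let $\mathcal E^*(T)$ be the supremum of $\mathcal E_{gen}$ over model dimensions, losses satisfying Assumption 3.1, distributions, initial points, exact attacks and $\eta_1\le1/(2L_w)$.

**Corollary 4.7.** *If $\rho\le1$ and $q\ge C_0\log(2m)$, then*

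$$\frac{c\,(1+\Psi)}{\sqrt{\log(2m)}}\ \le\ \frac{L_w\,m}{L^2}\,\sup_{T\ge1}\frac{\mathcal E^*(T)}{\sqrt T}\ \le\ C(1+\Psi)\log(2m).$$

## 5. Conclusion

For exact attacks with $\rho\le1$ and $q\gtrsim\log m$, the coefficient $1+\rho m$ in the known bound for FAL can be lowered to $1+\Psi$, and no further apart from logarithms. The lower bounds are worst-case statements, and their model dimension is exponentially large. It remains open to remove the logarithms, to reduce that dimension, and to determine the rate at every horizon when $\rho\sqrt q<1$.

## References

- Amir, Koren, Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.
- Bassily, Feldman, Guzmán, Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS, 2020.
- Ding, An, Chen, Kan, Wu, Qu. How does the smoothness approximation method facilitate generalization for federated adversarial learning? AAAI, 2025.
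- Foster, Greenberg, Kale, Luo, Mohri, Sridharan. Hypothesis set stability and generalization. NeurIPS, 2019.
- Hardt, Recht, Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
- Harutyunyan, Raginsky, Ver Steeg, Galstyan. Information-theoretic generalization bounds for black-box learning algorithms. NeurIPS, 2021.
- Livni. The sample complexity of gradient descent in stochastic convex optimization. NeurIPS, 2024.
- Maurer. A chain rule for the expected suprema of Gaussian processes. Theoretical Computer Science, 2016.
- Mustafa, Lei, Kloft. On the generalization analysis of adversarial learning. ICML, 2022.
- Sachs, van Erven, Hodgkinson, Khanna, Şimşekli. Generalization guarantees via algorithm-dependent Rademacher complexity. COLT, 2023.
- Schliserman, Sherman, Koren. The dimension strikes back with gradients. arXiv:2401.12058, 2024.
- Schmidt, Santurkar, Tsipras, Talwar, Madry. Adversarially robust generalization requires more data. NeurIPS, 2018.
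- Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Witsenhausen. The zero-error side information problem and chromatic numbers. IEEE Transactions on Information Theory, 1976.
- Xiao, Fan, Sun, Wang, Luo. Stability analysis and generalization bounds of adversarial training. NeurIPS, 2022.
- Xing, Song, Cheng. On the algorithmic stability of adversarial training. NeurIPS, 2021.
- Yang, Cao, Zhang, Li, Chen, Lan. Towards understanding generalization of federated adversarial learning: Perspective of algorithmic stability. ICML, 2026.
- Yin, Ramchandran, Bartlett. Rademacher complexity for adversarially robust generalization. ICML, 2019.

# A. Notations

| Notation | Description |
|---|---|
| $\alpha_t(v)$ | multiplicity of index $v$ in $I_t$ |
| $\tau(v)$ | first round in which $v$ is drawn |
| $\mathcal W(R)$ | Gaussian width $\mathbb E\sup_{w\in R}\langle\gamma,w\rangle$, where $\gamma\sim\mathcal N(0,I)$ |
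| $e_j$ | standard basis vector with index $j$ |

Replace $g(w;z)$ by $L_wL^{-2}g(Lw/L_w;Lz/L_z)$ and $\eta_1$ by $\eta_1L_w$. This rescales the trajectory and multiplies the gap by $L_w/L^2$. We may therefore assume throughout that

$$L=L_w=L_z=1,\qquad\delta=\rho,\qquad\eta_t\le\frac1{2t},$$

with $\eta_t=1/(2t)$ in the lower bounds. For functions with Lipschitz gradient, Hessian bounds are in operator norm and hold almost everywhere.

# B. Some Useful Lemmas

**Lemma B.1** (Sudakov–Fernique; Vershynin, 2018, Theorem 7.2.11). *If centered Gaussian processes satisfy $\mathbb E(X_a-X_{a'})^2\le\mathbb E(Y_a-Y_{a'})^2$ for all $a,a'$, then $\mathbb E\sup_a X_a\le\mathbb E\sup_a Y_a$.*

**Lemma B.2.** *Let $g$ satisfy Assumption 3.1, let $R\subset\mathbb R^d$ be bounded, and let $z^+,z^-\in\mathbb R^q$. Put $\iota=\mathbf 1[z^+\ne z^-]$ and*

$$G=\{\nabla g(w;z^\sigma+a):\ w\in R,\ \|a\|_\infty\le\rho,\ \sigma=\pm1\}.$$

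*For $0<\theta\le1$, we have $\mathcal W(G)\le(1+\theta)\mathcal W(R)+C\theta^{-1/2}(\nu+\iota)$.*

*Proof.* At level $j\ge1$, partition $[-\rho,\rho]^q$ into $2^{jq}$ dyadic cubes. Give every cube an independent standard Gaussian, and let $\gamma_j(a)$ be that of the level-$j$ cube containing $a$. Put $Y_a=\sum_{j\ge1}4\rho2^{-j}\gamma_j(a)$.

If $a$ and $a'$ are first separated at level $j$, then $\|a-a'\|_\infty\le4\rho2^{-j}$. Hence $\mathbb E(Y_a-Y_{a'})^2\ge\|a-a'\|_\infty^2$. Moreover,

$$\mathbb E\sup_aY_a\le\sum_{j\ge1}4\rho2^{-j}\sqrt{2jq\log2}\le C\nu .$$

The elements of $G$ indexed by $(w,a,\sigma)$ and $(w',a',\sigma')$ are at distance at most $\|w-w'\|+\|a-a'\|_\infty+\iota|\sigma-\sigma'|$. The square of this is at most

$$(1+\theta)\|w-w'\|^2+\frac4\theta\big(\|a-a'\|_\infty^2+\iota|\sigma-\sigma'|^2\big).$$

Apply Lemma B.1 with the dominating process $\sqrt{1+\theta}\,\langle\gamma,w\rangle+2\theta^{-1/2}(Y_a+\iota\sigma\gamma_0)$, where $\gamma$, $Y$ and $\gamma_0\sim\mathcal N(0,1)$ are independent. ∎

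The next lemma realizes a finite maximum as an attack. We call the functions $\ell_{z,j}$ *options*.

**Lemma B.3.** *Let $\rho\le1$, and let $\mathcal Z,\mathcal J$ be sets with at most $2^q$ elements each. Let $G_z$ and $\ell_{z,j}$, for $z\in\mathcal Z$ and $j\in\mathcal J$, have gradients of norm at most $1/2$. Suppose that $\pi G_z+\lambda\ell_{z,j}$ is $1$-smooth for all $\pi,\lambda\in[0,1]$. Then $\mathcal Z$ can be placed in $\mathbb R^q$ so that some loss satisfying Assumption 3.1 has*

$$f(w;z)=G_z(w)+\rho\max\{0,\max_j\ell_{z,j}(w)\}\qquad(z\in\mathcal Z).$$

*If all options of $z$ are negative at $w$, every exact attack returns the gradient $\nabla G_z(w)$. If $\ell_{z,j}(w)>0$ and the others are negative, it returns $\nabla G_z(w)+\rho\nabla\ell_{z,j}(w)$.*

*Proof.* Identify $\mathcal Z$ with a subset of $\{0,4\}^q$ and $\mathcal J$ with a subset of $\{\pm\rho\}^q$. Define

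$$\pi_z(z')=\min\{1,(2-\|z'-z\|_\infty)_+\},\qquad\lambda_{z,j}(z')=(\rho-\|z'-z-j\|_\infty)_+,$$

$$g(w;z')=\sum_z\pi_z(z')G_z(w)+\sum_{z,j}\lambda_{z,j}(z')\ell_{z,j}(w).$$

Within each of the two families, the weights are $1$-Lipschitz and are positive on disjoint open sets. Also, $\lambda_{z,j}>0$ implies $\pi_z>0$. So $g(\cdot\,;z')$ always has the form $\pi G_z+\lambda\ell_{z,j}$, which gives $L=L_w=1$.

A segment joining two different positivity sets of one family contains a point where all weights of that family vanish. Splitting the segment there shows that the gradient of each sum is $\tfrac12$-Lipschitz in $z'$. This gives $L_z=1$.

On the attack ball around $z$ we have $\pi_z=1$. All $\lambda_{z,j}$ vanish at its center, and $\lambda_{z,j}$ takes its maximum $\rho$ only at $z+j$. The remaining claims follow. ∎

We next build a potential that amplifies a small vector and reads its direction. Fix a smooth $\phi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. For $0\le D\le\frac18$, let

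$$\Phi(0)=0,\qquad\Phi'(r)=\min\{\max\{r/2,\ r-D\},\ 1/4\}.$$

Let $(u_\omega)_{\omega\in\Omega}$ be finitely many unit vectors with pairwise inner products at most $1/4$. For $\chi:\Omega\to[-1,1]$, put

$$A_\chi(y)=-\Phi(\|y\|)-\kappa\big(1-\phi(\|y\|/2)\big)\sum_\omega\chi(\omega)\,\phi\Big(\Big\|\frac y{\|y\|}-u_\omega\Big\|\Big),\qquad A_\chi(0)=0.$$

An average of such functions over several $\chi$ has the same form.

**Lemma B.4.** *There is an absolute constant $\kappa\in(0,\frac18]$ for which the following hold.*

*(a) We have $\|\nabla A_\chi\|\le\frac38$ and $\|\nabla^2A_\chi\|\le1$. Where $\|y\|<2D$ or $\|y\|\ge1$, we have $\|\nabla^2A_\chi\|\le\frac12$.*

*(b) Let $y^{t+1}=y^t-\frac1{2t}\nabla A_{\chi_t}(y^t)$ for $t\ge t_0$, with arbitrary $\chi_t$. Suppose that $r=\|y^{t_0}\|\in(0,1]$ and $\|y^{t_0}/r-u_\omega\|<\frac14$. Then every $y^t$ is a positive multiple of $y^{t_0}$. If $T\ge Ct_0r^{-2}(1+D/r)^4$, then for every $\chi$,*

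$$A_\chi(y^{T+1})=-\Phi(\|y^{T+1}\|)-\kappa\chi(\omega).$$

*Proof.* (a) The $u_\omega$ are more than $1$ apart, so locally at most one summand is nonzero. The second term of $A_\chi$ vanishes for $\|y\|\le\frac12$. Elsewhere, $\|y\|$ and $y/\|y\|$ have first and second derivatives bounded independently of the dimension. We can therefore choose $\kappa$ so that this term has gradient and Hessian of norm at most $\frac18$.

The Hessian of $\Phi(\|y\|)$ has eigenvalues $\Phi''(\|y\|)$ and $\Phi'(\|y\|)/\|y\|$. They lie in $[0,1]$, equal $\frac12$ for $\|y\|<2D$, and are at most $1/(4\|y\|)$ for $\|y\|\ge\frac12$. Together with $\Phi'\le\frac14$, this proves (a).

(b) Near the ray through $y^{t_0}$, the sum in $A_\chi$ is the constant $\chi(\omega)$. So the negative gradient is radial. It points outward, and its length is at least $\frac18$ once $\|y\|\ge\frac14$.

Write $r_t=\|y^t\|$. While $r_t\le\frac14$, we have $r_{t+1}=r_t+\max\{r_t/2,r_t-D\}/(2t)$. Hence

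$$r_{t+1}\ge(1+1/t)^{1/4}r_t,\qquad r_{t+1}-D\ge(1+1/t)^{1/2}(r_t-D)\quad\text{if }r_t\ge D.$$

The first inequality gives $r_{t_1}\ge2D$ at $t_1=\lceil t_0(1+2D/r)^4\rceil$, and so $r_{t_1}-D\ge r/2$. The second gives $r_{t_2}\ge\frac14$ at $t_2=\lceil t_1/r^2\rceil$. Each later round adds at least $1/(16t)$. Thus $r_{T+1}\ge1$ when $T\ge e^{12}t_2$, and then $\phi(r_{T+1}/2)=0$. ∎

**Lemma B.5** (Gilbert–Varshamov argument). *Let $q\ge32$, $Q=2^{\lfloor q/2\rfloor}$ and $P\ge1$. There are at least $2^{Pq/16}$ words in $[Q]^P$ such that any two agree in at most $P/4$ positions.*

*Proof.* At most $2^PQ^{3P/4}$ words agree with a given word in more than $P/4$ positions. Greedy selection therefore gives at least $(Q^{1/4}/2)^P\ge2^{Pq/16}$ words. ∎

**Lemma B.6.** *Give each of the $m$ examples an independent uniform group in $[k]$. The fraction of entries of $I_t$ in a given group lies in $[0.9/k,1.1/k]$, except with probability at most $2e^{-B/(1200k)}$.*

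*Proof.* Condition on the selected clients. Consider one of them. Let $\hat p$ be the fraction of its dataset in the group, and let $X$ count its draws in the group. For $\lambda=\pm\frac1{60}$ and $u=e^\lambda-1$, using $b\le n$,

$$\mathbb Ee^{\lambda X}\le\mathbb Ee^{b\hat pu}\le\exp\Big(\frac nk(e^{bu/n}-1)\Big)\le\exp\Big(\frac bk(u+u^2)\Big)\le\exp\Big(\frac bk(\lambda+3\lambda^2)\Big).$$

Multiply over the $M$ independent clients and apply Markov's inequality. ∎

# C. Proofs of Main Results

## C.1. Proof of Theorem 4.1

Condition on the lists and on the attack's independent randomness. Put

$$\mathcal E_v=\mathbb E[F_v(w^{T+1})-f_v(w^{T+1};z_v)],$$

so that the conditional gap is $m^{-1}\sum_v\mathcal E_v$. If $v$ is never drawn, the output is independent of $z_v$ and $\mathcal E_v=0$.

**Step 1: resample a set of examples.** Let $V$ be a set of indices, none of which is drawn before round $s$. For $v\in V$, take two independent copies $z_v^\pm$ and an independent uniform sign $\sigma_v$, and train on $z_v^{\sigma_v}$. For $v\notin V$, put $z_v^\pm=z_v$. The unused copies are independent of the output, so

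$$\sum_{v\in V}\mathcal E_v=\mathbb E\sum_{v\in V}\sigma_vh_v(w^{T+1}),\qquad h_v=f_v(\cdot\,;z_v^-)-f_v(\cdot\,;z_v^+).$$

Condition on all the $z_v^\pm$. The iterate $w^s$ does not depend on the signs. Define by Minkowski sums

$$R_s=\{w^s\},\qquad R_{t+1}=R_t-\frac{\eta_t}B\sum_{v\in I_t}G_{t,v},$$

where $G_{t,v}$ is the set of Lemma B.2 for $g_v$, $R_t$ and $z_v^\pm$. These bounded sets do not depend on the signs, and $w^t\in R_t$ for every choice of signs.

Each $h_v$ is $2$-Lipschitz. Let $\gamma_v$ be independent standard Gaussians. By symmetry of the signs, Jensen's inequality and Lemma B.1,

$$\Big|\mathbb E_\sigma\sum_{v\in V}\sigma_vh_v(w^{T+1})\Big|\le\sqrt{\frac\pi2}\;\mathbb E\sup_{w\in R_{T+1}}\sum_{v\in V}\gamma_vh_v(w)\le C\sqrt{|V|}\;\mathcal W(R_{T+1}).$$

**Step 2: build and unwind the width recursion.** Width is additive under Minkowski sums and is unchanged by reflection. Lemma B.2 with $\theta_t=\sqrt{s/t}$ gives

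$$\mathcal W(R_{t+1})\le e^{\eta_t(1+\theta_t)}\,\mathcal W(R_t)+C\eta_t\theta_t^{-1/2}\Big(\nu+\frac1B\sum_{v\in V}\alpha_t(v)\Big).\tag{2}$$

For $t\ge s$, we have $\sum_{t'=t+1}^T\eta_{t'}(1+\theta_{t'})\le\frac12\log(T/t)+1$. Since $\mathcal W(R_s)=0$,

$$\mathcal W(R_{T+1})\le C\sqrt{\frac Ts}\,\sum_{t=s}^T\frac{(s/t)^{1/4}}t\Big(\nu+\frac1B\sum_{v\in V}\alpha_t(v)\Big).$$

Put $\beta_v=B^{-1}\sum_{t=s}^Tt^{-1}(s/t)^{1/4}\alpha_t(v)$. Because $\sum_{t\ge s}t^{-1}(s/t)^{1/4}\le5$, the sum of $\beta_v$ over all indices is at most $5$, and

$$\Big|\sum_{v\in V}\mathcal E_v\Big|\le C\sqrt{\frac{|V|T}s}\Big(\nu+\sum_{v\in V}\beta_v\Big).\tag{3}$$

**Step 3: choose the sets.** For $2^j\le T$, let $V_j=\{v:2^j\le\tau(v)<2^{j+1}\}$. Its size is at most $K_j=\min\{B2^j,m\}$. Put $l=\lceil\min\{1,\nu\}K_j\rceil$, and split $V_j$ into at most $2K_j/l$ sets of size at most $l$. Summing (3) over these sets with $s=2^j$ gives

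$$\Big|\sum_{v\in V_j}\mathcal E_v\Big|\le C\sqrt{\frac T{2^j}}\Big(\frac{\nu K_j}{\sqrt l}+\sqrt l\Big)\le C\sqrt{\frac T{2^j}}\Big(1+\sqrt{K_j}\max\{\nu,\sqrt\nu\}\Big).$$

Finally, $\sum_{2^j\le T}\sqrt{K_j2^{-j}}\le C\Lambda\sqrt B$. This proves (a).

For the variant in Remark 4.2, apply Lemma B.2 at each local step. The $H$ steps multiply the width by at most $(1+\eta_t(1+\theta_t)/H)^H\le e^{\eta_t(1+\theta_t)}\le e$, and averaging the clients' sets averages their widths. So (2) holds with $B=MbH$, and the rest is unchanged.

**Step 4: exact attacks.** Replace $z_v$ by an independent copy, and let $\Delta_t$ be the distance between the two trajectories. Exchanging the two copies gives $|\mathcal E_v|\le\mathbb E\Delta_{T+1}$.

For an unchanged example, let $p,\bar p$ be the gradients returned at $w,\bar w$. Exactness and smoothness give

$$f(\bar w)\ge f(w)+\langle p,\bar w-w\rangle-\tfrac12\|w-\bar w\|^2 .$$

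Adding the symmetric inequality gives $\langle p-\bar p,w-\bar w\rangle\ge-\|w-\bar w\|^2$. Also $\|p-\bar p\|\le\|w-\bar w\|+2\rho$. Expanding the square, and then averaging over the list, yields

$$\Delta_{t+1}\le\sqrt{e^{2\eta_t}\Delta_t^2+8\eta_t^2\rho^2}+\frac{2\eta_t\alpha_t(v)}B,\qquad\Delta_{\tau(v)}=0.$$

Multiply by $\exp(\sum_{t'=t+1}^T\eta_{t'})\le\sqrt{T/t}$. Induction with the triangle inequality gives

$$\Delta_{T+1}\le C\sqrt T\Big[\rho\Big(\sum_{t\ge\tau(v)}t^{-3}\Big)^{1/2}+\frac1B\sum_{t\le T}t^{-3/2}\alpha_t(v)\Big].$$

The first term in brackets is at most $C\rho/\tau(v)$, and $\sum_v1/\tau(v)\le\sum_{2^j\le T}K_j2^{-j}\le C\Lambda B$. The second terms sum over $v$ to at most $3$. Hence $\sum_v|\mathcal E_v|\le C\sqrt T(1+\Lambda\rho B)$. Together with (a), this proves (b). ∎

## C.2. Proof of Theorem 4.3

The model records the first $s$ minibatches at a tiny scale. During the next $s$ rounds, the attack writes a codeword describing their labels. The remaining rounds amplify this codeword.

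**Step 1: parameters and data.** Put $q_*=\min\{q,B\}$ and $\Theta=\rho\sqrt{T/C_0}\ge1$. Define the positive integers

$$k=\min\{\lfloor B/q_*\rfloor,\lfloor\Theta^2\rfloor\},\qquad s=\min\{\lfloor\Theta/\sqrt k\rfloor,\lfloor m/B\rfloor\},\qquad K=\min\{skq_*,\lfloor skq/16\rfloor\}.$$

Then $skq_*/32\le K\le sB\le m$ and $T\ge C_0s^2k/\rho^2$.

An example $z$ is uniform on

$$\mathcal Z=[\lceil100m^3/\kappa\rceil]\times[k]\times[K]\times\{\pm1\}.$$

Its four components are called its tag, group, bin and label. We write the last three as $\mathrm{grp}(z)$, $\mathrm{bin}(z)$ and $\mathrm{lab}(z)$. Let $Q=2^{\lfloor q/2\rfloor}$ and $\mathcal J=[s]\times[Q]$. Since $q\ge C_0\log(2m)$, both $\mathcal Z$ and $\mathcal J$ have at most $2^q$ elements.

By Lemma B.5, the messages $\omega\in\Omega=\{\pm1\}^K$ can be given distinct codewords $c_\omega\in[Q]^{[s]\times[k]}$ such that the unit vectors

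$$u_\omega=-\frac1{\sqrt{sk}}\sum_{i\in[s],\,\mu\in[k]}e_{i,\mu,c_\omega(i,\mu)}$$

have pairwise inner products at most $1/4$.

**Step 2: the loss.** The model is $w=(\xi,x,y)\in\mathbb R\times\mathbb R^{\mathcal Z}\times\mathbb R^{[s]\times[k]\times[Q]}$. The coordinate $\xi$ is a clock, with intended values $\xi_t=\frac1{10}\sum_{t'<t}\eta_{t'}$.

Choose a smooth, compactly supported $h:\mathbb R\to[0,1]$ that equals $1$ near $\xi_1,\dots,\xi_s$ and $0$ near $\xi_{s+1},\dots,\xi_{T+1}$. With $D=0$ and $\chi_z(\omega)=\mathrm{lab}(z)\,\omega_{\mathrm{bin}(z)}$, put

$$G_z(w)=-\frac\xi{10}-\varepsilon h(\xi)\sin x_z+A_{\chi_z}(y).$$

Choose $0<\varepsilon\le1/(100s)$ so small that the middle term has gradient and Hessian of norm at most $1/100$.

When $\xi^t=\xi_t$, gradient steps on these functions give

$$\xi^{t+1}=\xi_{t+1},\qquad x_z^{t+1}=x_z^t+\varepsilon\eta_th(\xi_t)\,\frac{\#\{v\in I_t:z_v=z\}}B\cos x_z^t,\tag{4}$$

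where the count includes multiplicity. Under (4), every $x_z^t$ lies in $[0,1]$ and $x$ is constant after round $s$. Moreover, $x_z^{s+1}>0$ exactly when $z$ was drawn in the first $s$ rounds. The set $\mathcal X$ of all values that $x$ can take under (4) is finite. For $x\in\mathcal X$, define a message by

$$\omega(x)_l=\operatorname{sign}\sum_{z:\ x_z>0,\ \mathrm{bin}(z)=l}\mathrm{lab}(z),\qquad\operatorname{sign}0=1.$$

For each $(i,\mu,j)$, choose a smooth, compactly supported $\varphi_{i,\mu,j}(\xi,x)\in[-1,1]$ that is constant near each of the finitely many points $(\xi_t,x)$ with $t\le T+1$ and $x\in\mathcal X$. Its value there is $+1$ if $t=s+i$ and $j=c_{\omega(x)}(i,\mu)$, and $-1$ otherwise.

Let $\varsigma(u)=\int_0^u\min\{1,(2-r)_+\}\,dr$. This function is $1$-smooth, equals $u$ for $u\le1$, and is at most $3/2$. The options are

$$\ell_{z,(i,j)}(w)=\frac{\vartheta_i}4\,\varsigma(y_{i,\mathrm{grp}(z),j})+\varepsilon'\varphi_{i,\mathrm{grp}(z),j}(\xi,x),\qquad\vartheta_i=\frac{\eta_{2s}}{\eta_{s+i}\prod_{t=s+i+1}^{2s}(1+\eta_t)}\le1.$$

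Choose $0<\varepsilon'\le1/100$ so small that every $\varepsilon'\varphi_{i,\mu,j}$ has gradient and Hessian of norm at most $1/100$.

All the $G_z$ and all options have gradients of norm at most $1/2$. Each $\pi G_z+\lambda\ell_{z,(i,j)}$ is a $\frac1{50}$-smooth function of $(\xi,x)$ plus a function of $y$. The latter is $1$-smooth by Lemma B.4(a), because $\varsigma$ contributes curvature only where $\|y\|\ge1$. Lemma B.3 now supplies the loss. For all $w$ and all $z,z'\in\mathcal Z$,

$$|f(w;z)-f(w;z')|\le2\varepsilon+2\kappa+\tfrac38+\varepsilon'\le2.\tag{5}$$

**Step 3: the trajectory.** Let $p_{i,\mu}$ be the fraction of $I_{s+i}$ in group $\mu$. Let $\mathcal G$ be the event that all $m$ tags are distinct and every $p_{i,\mu}$ lies in $[0.9/k,1.1/k]$. If $k=1$, the second condition always holds. Otherwise $B/k\ge q$. By Lemma B.6,

$$\Pr(\mathcal G^c)\le\frac\kappa{200m}+2me^{-q/1200}\le\frac\kappa{100m}.\tag{6}$$

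On $\mathcal G$, we check by induction that (4) holds and that $y^t\le0$ in every coordinate. The functions $\varphi_{i,\mu,j}$ are locally constant at the iterates, so the options never move $\xi$ or $x$.

In rounds $1,\dots,s$, all options are negative and $y$ stays at zero. In round $t=s+i$ with $i\in[s]$, put $\omega=\omega(x^{s+1})$. For an example of group $\mu$, the option $(i,c_\omega(i,\mu))$ equals $\varepsilon'$, because its $y$-coordinate is still zero. All its other options are negative. So, as long as $\|y^t\|\le\frac14$,

$$y^{t+1}=(1+\eta_t)y^t-\frac{\rho\eta_t\vartheta_i}4\sum_\mu p_{i,\mu}\,e_{i,\mu,c_\omega(i,\mu)}.$$

The solution of this recursion has nondecreasing norm and ends at

$$y^{2s+1}=-\frac\rho{16s}\sum_{i,\mu}p_{i,\mu}\,e_{i,\mu,c_\omega(i,\mu)}.$$

With $r_*=\rho/(16\sqrt{sk})$, we get $\|y^{2s+1}-r_*u_\omega\|\le r_*/10$. Thus the norm condition holds throughout, and the direction of $y^{2s+1}$ is within $1/5$ of $u_\omega$.

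After round $2s$, all options are negative as long as $y\le0$. Lemma B.4(b) keeps $y$ on its ray, so this persists. The horizon required by that lemma is at most $Cs^2k/\rho^2\le T$. Therefore $f(w^{T+1};z)$ equals $-\kappa\chi_z(\omega)$ plus a term independent of $z$. Since $\mathbb E_z\chi_z(\omega)=0$, on $\mathcal G$ we have

$$F(w^{T+1})-F_S(w^{T+1})=\frac\kappa m\sum_v\chi_{z_v}(\omega).$$

**Step 4: the expected gap.** Let $V$ be the set of indices drawn in the first $s$ rounds. Put

$$X_l=\sum_{v\in V}\mathrm{lab}(z_v)\mathbf 1[\mathrm{bin}(z_v)=l],\qquad\tilde\omega_l=\operatorname{sign}X_l,\qquad Y=\frac\kappa m\sum_v\chi_{z_v}(\tilde\omega).$$

On $\mathcal G$ the examples are distinct, so $\tilde\omega=\omega$ and the gap equals $Y$. Since $|Y|\le1$, (5) gives $\mathcal E_{gen}\ge\mathbb EY-3\Pr(\mathcal G^c)$.

Indices outside $V$ contribute zero to $\mathbb EY$. Hence $\mathbb EY=\kappa K\,\mathbb E|X_1|/m$. Given $V$, and writing $\lambda=|V|/K$, we have $\mathbb EX_1^2=\lambda$ and $\mathbb EX_1^4\le\lambda+3\lambda^2$. Hölder's inequality and $\max\{K,|V|\}\le sB$ give

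$$K\,\mathbb E\big[|X_1|\,\big|\,V\big]\ge\frac{K\lambda}{\sqrt{1+3\lambda}}\ge\frac{|V|}2\sqrt{\frac K{sB}}.$$

Each round draws a given index with probability $\frac MN(1-(1-\frac1n)^b)\ge\frac B{2m}$. Since $sB\le m$, it follows that $\mathbb E|V|\ge m(1-e^{-sB/(2m)})\ge sB/4$. With (6),

$$\mathcal E_{gen}\ge\frac{\kappa\sqrt{KsB}}{8m}-\frac{3\kappa}{100m}\ge c\,\frac{s\sqrt{kq_*B}}m.$$

If $s=\lfloor\Theta/\sqrt k\rfloor$, then $s\sqrt k\ge\Theta/2$, and the right side is at least $c\rho\sqrt{TBq_*}/m$. Otherwise $\Theta/\sqrt k\ge2$, which forces $k=\lfloor B/q_*\rfloor\ge B/(2q_*)$. In that case $s=\lfloor m/B\rfloor\ge m/(2B)$, and the right side is at least $c$. ∎

## C.3. Proof of Theorem 4.5

**Step 1: color the minibatches.** Put $k=\lceil\nu B/q\rceil$. An example is uniform on $\mathcal Z=[16m]\times[k]$, and its second component is its group. Let $\Omega$ be the set of histograms $\omega\in\mathbb Z_{\ge0}^{\mathcal Z}$ with $\|\omega\|_1=B$. Put

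$$R=\Big\lfloor\frac{kq}{16\log_2(2|\mathcal Z|+1)}\Big\rfloor.$$

Since $q\ge C_0\log(2m)$, we have $R\ge1$ and $R\ge c\nu B/\log(2m)$.

An $\ell_1$-ball of radius $R$ around a histogram contains at most $(2|\mathcal Z|+1)^R\le2^{kq/16}$ integer points. Take the code of Lemma B.5 with $P=k$. We can greedily assign a codeword $c_\omega\in[Q]^k$ to each histogram so that distinct histograms within $\ell_1$-distance $R$ receive different codewords. If distinct histograms share a codeword, then $\|\omega-\omega'\|^2\ge\|\omega-\omega'\|_1>R$.

Let $\varepsilon\le1/100$ be a positive absolute constant, fixed below. Define

$$D=\min\Big\{\frac{\varepsilon\sqrt R}{2B},\ \frac\rho{16\sqrt k}\Big\},\qquad o_\omega=\Big(\frac\varepsilon{2B}\,\omega,\ -\frac D{\sqrt k}\sum_{\mu\in[k]}e_{\mu,c_\omega(\mu)}\Big).$$

The points $o_\omega$ are more than $D$ apart. The first component separates histograms with the same codeword, and the second separates those with different codewords. Since $\nu\le1$, we have $(B/\Psi)^2=\max\{\rho^{-2},B/\nu\}$. Using $k\le1+\nu B/q$,

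$$D^{-2}\le C\Big(\frac{B\log(2m)}\nu+\frac1{\rho^2}\Big)\le C\Big(\frac B\Psi\Big)^2\log(2m).\tag{7}$$

**Step 2: the loss.** The model is $w=(\xi,x,x',y)\in\mathbb R\times\mathbb R^{\mathcal Z}\times\mathbb R^{[k]\times[Q]}\times\mathbb R^\Omega$. Keep $\xi_t$ and $\varsigma$ from C.2. For $t\in\{1,3\}$, let $h_t(\xi)=\phi(100|\xi-\xi_t|)$. This function equals $1$ near $\xi_t$ and vanishes near every other clock value.

Use the potential $A_\chi$ with the present $D$, with $u_\omega=e_\omega$, and with $\chi_z(\omega)=\mathbf 1[\omega_z>0]$. Put

$$G_z(w)=-\frac\xi{10}-\varepsilon h_1(\xi)\sin x_z-U(w)+A_{\chi_z}(y),$$

$$U(w)=\varepsilon D\,h_3(\xi)\,\phi\Big(\frac{\|y\|}D\Big)\sum_\omega y_\omega\,\phi\Big(\frac{\|(x,x')-o_\omega\|}D\Big).$$

The summands of $U$ have disjoint supports. So $U$ is $\varepsilon D^2h_3(\xi)$ times a function of $(x,x',y)/D$ whose value, gradient and Hessian are bounded by absolute constants. Fix $\varepsilon$ so that $U$ and $\varepsilon h_1(\xi)\sin x_z$ both have gradient and Hessian of norm at most $1/100$.

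With $\vartheta=16D\sqrt k/\rho\le1$, the options for $j\in[Q]$ are

$$\ell_{z,j}(w)=\frac\vartheta4\,\varsigma(x'_{\mathrm{grp}(z),j})+\varepsilon'\varphi_{\mathrm{grp}(z),j}(\xi,x).$$

Here $\varphi_{\mu,j}\in[-1,1]$ is smooth, compactly supported, and constant near each $(\xi_t,x)$ with $t\le T+1$ and $x\in\{0\}\cup\frac\varepsilon{2B}\Omega$. It equals $+1$ at $(\xi_2,\frac\varepsilon{2B}\omega)$ when $j=c_\omega(\mu)$, and $-1$ at the other listed points. Choose $\varepsilon'$ as in C.2.

All gradients again have norm at most $1/2$. In $\pi G_z+\lambda\ell_{z,j}$, the terms other than $A_{\chi_z}$ have total Hessian norm at most $1/2$. Where $\|y\|<2D$, so does $A_{\chi_z}$. Where $\|y\|>D/2$, the term $U$ vanishes, and $A_{\chi_z}$ shares no variable with the other terms. The function is therefore $1$-smooth, and Lemma B.3 supplies the loss. Inequality (5) still holds, because $U$ does not depend on $z$.

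**Step 3: the trajectory.** Let $\mathcal G$ be the event that every group fraction $p_\mu$ in $I_2$ lies in $[0.9/k,1.1/k]$. Either $k=1$ or $B/k\ge q/2$. So Lemma B.6 gives $\Pr(\mathcal G^c)\le\kappa/(100m)$.

Let $\omega$ be the histogram of the first minibatch. On $\mathcal G$, the clock takes the values $\xi_t$, and the other blocks change as follows.

- Round 1 has only negative options, and sets $x=\frac\varepsilon{2B}\omega$.
- Round 2 selects option $c_\omega(\mu)$ for group $\mu$, and sets $x'=-D\sqrt k\sum_\mu p_\mu e_{\mu,c_\omega(\mu)}$. Hence $\|(x,x')-o_\omega\|\le D/10$.
- Round 3 has only negative options and $\nabla U=\varepsilon De_\omega$ in the $y$-block. It sets $y=\frac{\varepsilon D}6e_\omega$.
- Later rounds have only negative options, and $y$ follows the recursion of Lemma B.4(b).

That lemma, with $t_0=4$ and $r=\varepsilon D/6$, requires $T\ge CD^{-2}$. This holds by (7). Therefore $f(w^{T+1};z)$ equals $-\kappa\mathbf 1[\omega_z>0]$ plus a term independent of $z$.

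**Step 4: the expected gap.** Let $V$ be the set of indices in $I_1$. At least $|V|$ training examples have $\omega_z>0$. A fresh example has this property with probability at most $B/|\mathcal Z|\le B/(16m)$. So on $\mathcal G$ the gap is at least $\kappa(|V|-B/16)/m$. Since $\mathbb E|V|\ge B/2$,

$$\mathcal E_{gen}\ge\frac{7\kappa B}{16m}-3\Pr(\mathcal G^c)\ge\frac{\kappa B}{4m}.$$

The definition of $T$ gives $B\ge c\Psi\sqrt{T/\log(2m)}$, which completes the proof. ∎

## C.4. Proof of Corollary 4.7

The upper bound is Theorem 4.1(b), since $\Lambda\le\log(2m)$. For the lower bound, write $X=m\sup_T\mathcal E^*(T)/\sqrt T$.

If $\nu\le1$, Theorem 4.5 gives $X\ge c\Psi/\sqrt{\log(2m)}$. If $\nu\ge1$, then $\Psi=\rho\sqrt{B\min\{q,B\}}$. At $T=\lceil C_0\rho^{-2}\rceil$ we have $\Psi\sqrt T\le CB\le Cm$, so Theorem 4.3 gives $X\ge c\Psi$.

It remains to show that $X\ge c$. Take $d=1$ and $g(w;z)=-w\,\mathrm{clip}(z_1)$, where clip truncates to $[-1,1]$. Let the first input coordinate $z_1$ be uniform on $\{\pm2\}$. An attack of radius $\rho\le1$ has no effect, and the population risk is zero. With $\sigma_v$ the sign of the first coordinate of example $v$, one round gives

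$$\mathcal E_{gen}=\mathbb E\Big[\frac1{2B}\sum_{v\in I_1}\sigma_v\cdot\frac1m\sum_{v'}\sigma_{v'}\Big]=\frac1{2m}.$$

Thus $X\ge\frac12$. Combining the bounds proves the corollary. ∎
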